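\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Memory Lower Bounds and Sample Reuse\\ in Off-Policy Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that model-free learning can need polynomially more samples than model-based learning in a tabular Markov decision process. Let $N$ be the number of state-action pairs and $H$ the effective horizon. The data form one trajectory whose behavior alternates between two rapidly mixing policies. A learner that stores its samples reaches constant relative accuracy in $\tO(NH)$ steps. Every learner with $\tO(N)$ bits of memory needs $NH^{3/2-\eta}$ steps, for any fixed $\eta>0$. Rereading the data does not remove the obstacle: with $mN$ bits, $H^{-\eta}\sqrt{H/m}$ passes are necessary. The bound also holds for the number of rounds when two sites hold the data and exchange messages of $mN$ bits. There it is essentially tight, since an algorithm that reuses one small buffer needs only $\tO(\sqrt{H/m})$ rounds. The lower bound is unconditional and places no restriction on the form of the updates.
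\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) algorithms for a Markov Decision Process (MDP) fall into two groups. Model-based methods keep the observed transitions and plan with them. Model-free methods, such as $Q$-learning and actor-critic, keep a few numbers for each state-action pair and discard each sample after using it. In the tabular setting, the usual formal distinction between the two is the amount of memory \cite{strehl,jin18}. A long-standing question is whether the smaller memory has a cost in samples.

\textit{Sample Reuse.} Our starting point is a remark of Khodadadian, Chen and Maguluri \cite[Section 2.6]{kcm}. Their off-policy natural actor-critic performs $T$ policy updates, and each update consumes a new block of $K$ samples. They point out that a single block could serve every update, which would lower the cost from $TK$ to $K$. In either version the algorithm keeps only tables and sweeps through a block $T$ times, with $T$ polynomial in the effective horizon $H=1/(1-\gamma)$. A model-based method reads one block once. We ask whether the repeated sweeps are a feature of the known algorithms, or a necessity for \textit{every} learner with table-sized memory.

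The question has content only when a block cannot be cut into smaller blocks that are equally useful. This happens as soon as the behavior policy changes within the block. For example, a log may join the records of two clinics that favor different treatments. We study the simplest such case, with two behavior policies.

The usual hard instances do not answer the question. A long chain forces value iteration to make about $H$ sweeps, but the whole chain fits in the learner's memory. A hard instance must hide information in dense transition rows, where each entry has very little effect on the values. This information must then steer a long sequence of Bellman updates, none of which can enlarge a difference in values.

\begin{table}[t]
\centering
\caption{Sweeps or rounds with $\tO(mN)$ bits of memory or of message length}
\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
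\hline
Type & Reference & Bound & Comments\\ \hline
Lower & \cite{goyal} & $\Omega(H)$ & First-order methods only\\
Lower & \cite{salgia} & $\tilde\Omega(H)$ & Federated $Q$-learning methods only\\
Lower & Theorem \ref{thm:lower} & $H^{-\eta}\sqrt{H/m}$ & All algorithms\\ \hline
Upper & Value iteration & $\tO(H)$ & Passes or rounds\\
Upper & \cite{jksw24,jksw25} & $\tO(H/\sqrt m)$ & Passes\\
Upper & Theorem \ref{thm:upper} & $\tO(H/m)$ & Passes\\
Upper & Theorem \ref{thm:upper} & $\tO(\sqrt{H/m})$ & Rounds between two sites\\ \hline
\end{tabular}
\end{table}

\subsection{Main Contributions}

Let $N$ denote the number of state-action pairs. Table \ref{tab} summarizes our three contributions.

\textit{A Lower Bound for All Learners.} With $mN$ bits of memory, every learner needs $H^{-\eta}\sqrt{H/m}$ sweeps, whether the blocks are new or reused. This holds with three actions, at constant relative accuracy, and for blocks of any length.

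\textit{A Tabular Separation of Model-Free from Model-Based Learning.} On one and the same trajectory, a standard model-based method needs $\tO(NH)$ samples and every model-free method needs $NH^{3/2-\eta}$. We know of no earlier polynomial separation of this kind for tabular MDPs.

\textit{A Matching Algorithm for Two Sites.} We give an algorithm that draws a small buffer once and reuses it in every iteration. It shows that the round complexity of off-policy learning from two sites is $\sqrt{H/m}$, up to factors of $H^{\eta}$ and logarithms. The right exponent of the horizon is therefore $1/2$.

\subsection{Related Work}

\textit{Model-free upper bounds} have approached the model-based rate $\tO(NH^3/\epsilon^2)$ of \cite{aky,libreak}. With a generative model, \cite{jksw24} attains this rate for $\epsilon\le\sqrt H$, and \cite{optmf} reports optimal model-free bounds. For a trajectory from one fixed behavior policy, see \cite{liasync,peng}. The analysis of $Q$-learning in \cite{evendar} allows any behavior that visits all pairs within a bounded covering time. Our trajectories have this property with high probability.

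\textit{Earlier separations} concern particular algorithms for linear-quadratic control \cite{turecht}, or learners that see states only through a function class \cite{sun}. The lower bounds in \cite{goyal,salgia} restrict the form of the updates. Learning from sites that cover the MDP only jointly is studied in \cite{woo}.

\textit{Streaming lower bounds} supply our overall strategy, which is round elimination for pointer chasing \cite{nw}. Hiding each pointer behind a hard communication problem is the idea of \cite{ack}, where it yields polynomial pass bounds for exact graph problems. We verify the pointers by local decoding of polynomials \cite{bf} and by the sum-check protocol for inner products \cite{lfkn,aw}. Such protocols have been used to create gaps in \cite{arw}, and reading them as decision processes goes back to \cite{papa}. The new ingredient is a way for many verifications to share the same states of an MDP.

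\textit{Reuse across subproblems} with a smaller discount factor is due to \cite{jksw25}, and our outer loop follows that work. We also use the leave-one-out argument of \cite{aky} and rounding to a randomly shifted grid \cite{sakszhou}. Our inner loop repeatedly tightens an upper bound on the optimal value, as does \cite{optmf}.

Section \ref{sec:results} gives the model, the algorithm and the main results. Section \ref{sec:sketch} outlines the proofs, and Section \ref{sec:con} concludes. The appendices contain the complete proofs.

\section{Off-Policy Learning with Bounded Memory: Algorithm and Bounds}\label{sec:results}

\subsection{Background on Reinforcement Learning}

We consider an MDP $(\cS,\cA,\cR,\mathcal P,\gamma)$ with finite state and action sets, a known reward function $\cR:\cS\times\cA\to[0,1]$, and unknown transition probabilities $\mathcal P$. Put $N=|\cS||\cA|$ and $H=1/(1-\gamma)$. The value of a policy is $V^\pi(s)=\E_\pi[\sum_{t\ge0}\gamma^t\cR(S_t,A_t)\mid S_0=s]\in[0,H]$. We write $V^*$ and $Q^*$ for the optimal value functions. A policy is $\epsilon$-optimal at $s$ if $V^*(s)-V^\pi(s)\le\epsilon$, and $\epsilon$-optimal if this holds at every state. The notation $\tO(\cdot)$ hides powers of logarithms of the parameters.

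\subsection{Three Ways to Access the Data}

Fix two stationary behavior policies $\pi_1,\pi_2$ and an initial state $s_0$. A \textit{block} consists of $K$ steps of $\pi_1$ followed by $K$ steps of $\pi_2$. We consider three models.
\begin{enumerate}[(a)]
\item \textit{Single trajectory.} The blocks follow one another without restarts. The learner sees each transition once and has $mN$ bits of memory. Its cost is the number of blocks.
\item \textit{Reused block.} The learner reads the first block repeatedly, in order, and has $mN$ bits of memory. Its cost is the number of passes.
\item \textit{Two sites.} Site $i$ holds the part of the first block generated by $\pi_i$, and has unlimited memory. In each round, each site sends $mN$ bits to the other. The cost is the number of rounds.
\end{enumerate}
At the end the learner, or one designated site, outputs a stationary policy. For the lower bound, only the memory carried from one transition to the next is counted. Computation, random bits and a clock are free. A learner in (a) or (b) is \textit{model-free} if $m$ is at most polylogarithmic in $NH$.

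\subsection{The Reused-Buffer Algorithm}

Suppose that a log contains every state-action pair, and let $P$ be its empirical transition kernel. One pass computes the backup $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$ of any vector $V$. One pass also yields independent draws from every row of $P$, by reservoir sampling.

Algorithm \ref{alg} solves a sequence of MDPs with horizon about $m$. Each of them is solved by a few refinements, and each refinement plans in a stored buffer. The same buffers serve all outer iterations. The map $\mathrm{round}_t$ rounds each coordinate down to a randomly shifted grid and clips it to $[0,H]$. The grid and the parameters $T',I,M$ are specified in Appendix \ref{pf:upper}.

\begin{algorithm}[h]
\caption{Reused-Buffer Value Iteration}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $m,T',I,M$. Set $\beta=\gamma(1-1/m)$ and $V_0=0$.
\STATE In one pass, build independent kernels $\hat P_1,\dots,\hat P_I$, each from $M$ draws per row of $P$.
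\FOR{$t=0,\dots,T'-1$}
\STATE $U=H\mathbf 1$
\FOR{$i=1,\dots,I$}
\STATE $u=0.9^{i-1}H$ and $\xi=u/(1000m)$
\STATE In one pass, compute $C(s,a)=U(s)-[\cR+(\gamma-\beta)PV_t+\beta PU](s,a)$.
\STATE Let $\hat W$ be the solution of $\hat W(s)=\min\{u,\ \min_a[C+\beta\hat P_i\hat W](s,a)\}$.
\STATE Replace $U$ by $U-\hat W^2/(2u)+5m\xi$, computed to accuracy $\xi$ in each coordinate.
\ENDFOR
\STATE $V_{t+1}=\mathrm{round}_t(U)$
\ENDFOR
\STATE \textbf{Output:} a policy that is greedy for $\cR+\gamma PV_{T'}$.
\end{algorithmic}
\end{algorithm}

\subsection{Lower and Upper Bounds}

We begin with the main result.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1/2)$ there are constants $H_0$ and $c_0$ with the following property. Let $H\ge H_0$ and $1\le m\le H^{1-2\eta}$ be integers. There exist policies $\pi_1,\pi_2$ and a family of MDPs with common $\cS,\cA,\cR,s_0$ and $\gamma=1-1/H$, where $|\cA|=3$ and $|\cS|\le H^{c_0}$, such that:
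\begin{enumerate}[(1)]
\item Under either policy, every state leads to every state in one step with probability at least $1/N$. Moreover, $\max_i\pi_i(a|s)\ge1/3$ for all $(s,a)$.
\item Let $K\ge1$ be arbitrary. Suppose that a learner in model (a), (b) or (c) has cost at most
\[
H^{-\eta}\sqrt{H/m}.
\]
Then on some MDP in the family, its output is $(H/3)$-optimal at $s_0$ with probability at most $0.6$.
\end{enumerate}
\end{theorem}

By part (1), both behavior chains are irreducible and aperiodic, and both mix in constant time. Together they cover every pair at rate $\Omega(1/N)$. If the behavior were the fixed policy $(\pi_1+\pi_2)/2$, one pass over a long enough block would suffice \cite{kcm}. The difficulty therefore comes from the order of the data. We next state the upper bound.

\begin{theorem}\label{thm:upper}
Consider any log that contains every state-action pair, in any order. Let $1\le m\le H$ be an integer, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, an $\epsilon$-optimal policy of the empirical MDP is found
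\begin{enumerate}[(1)]
\item by Algorithm \ref{alg}, with $\tO(mN)$ bits of memory and $\tO(H/m)$ passes;
\item in $\tO(\sqrt{H/m})$ rounds of $mN$-bit messages, when the log is divided between two sites.
\end{enumerate}
\end{theorem}

\subsection{Sample Complexity Analysis}

Taking $K$ just large enough for a model-based learner gives the separation.

\begin{corollary}\label{co:sep}
Fix $\eta\in(0,1/2)$ and a polylogarithmic bound on $m$. For every large $H$ there are a family of MDPs and a block length for which, in model (a), the number of samples needed to find a policy that is $(H/3)$-optimal at $s_0$ with probability $2/3$ is
\[
\tO(NH)\ \text{ for a model-based learner},\qquad \text{at least } NH^{3/2-\eta}\ \text{ for every model-free learner}.
\]
\end{corollary}

The model-based learner is the general-purpose method of \cite{libreak}, and it knows nothing about the family. The model-free learner may know the family completely. The proof is in Appendix \ref{pf:sep}.

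The two theorems can be compared directly. Under part (1) of Theorem \ref{thm:lower}, a polynomially large $K$ puts every row of $P$ within $\ell_1$ distance $\epsilon/H^2$ of the true row, with high probability. The values of all policies then change by at most $\epsilon$, so the output in Theorem \ref{thm:upper} is $3\epsilon$-optimal for the true MDP. This has two consequences.

\textit{Rounds.} In model (c), the bounds match up to $H^\eta$ and logarithmic factors, for every $m$.

\textit{Memory.} In model (b), any $m\le H^{1-c}$ with fixed $c>0$ forces polynomially many passes, whereas $\tO(NH)$ bits allow polylogarithmically many. To avoid repeated sweeps, a learner thus needs nearly enough memory to store a whole data set of minimax size.

\section{Proof Sketch of Our Main Results}\label{sec:sketch}

\subsection{Proof Sketch of Theorem \ref{thm:lower}}

We define a communication problem that needs many rounds, and embed it in an MDP that has far fewer states than the problem has input bits.

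Let $T=\lfloor H^{-\eta}\sqrt{H/m}\rfloor\ge1$, $R=2T$, $\kappa=\eta/5$ and $d=\lceil10/\kappa\rceil$. Let $q$ be the power of two in $[H^\kappa,2H^\kappa)$, and put $J=\lceil TmH^{4\kappa}\rceil$. Let $n$ be the largest power of two that is at most $Jq^dH^{-\kappa}$. Finally, put $\ell=d\log_2n$ and $b=\ell H^{31d}$. Here and in Appendix \ref{ap:lower}, constants depend only on $\eta$, and $H$ is sufficiently large. Then
\begin{equation}\label{eq:par}
T^2m\le H^{1-10\kappa},\quad J\le H,\quad H^{10}\le q^d\le2^dH^{11},\quad n\le H^{13},\quad \ell=\cO(\log H).
\end{equation}

\subsubsection{The Communication Problem}

Let $\mathbb K$ be the field with $2^\ell$ elements. Through a fixed basis, identify it with $\F_2^\ell$ and hence with $[n]^d$. Player 1 holds $x=(x_{g,i})$ and player 2 holds $y=(y_{g,i})$, where $(g,i)\in[d]\times[n]$. Each \textit{cell} $x_{g,i}$ or $y_{g,i}$ is a vector in $\mathbb K^{b/\ell}$, so it has $b$ bits. A pointer $\theta\in[n]^d$ selects the $d$ cells $(g,\theta(g))$. Let $x_\theta$ and $y_\theta$ be the concatenations of the selected cells. Starting from a fixed $\theta_0$, define
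\[
\theta_{t+1}=\ip{x_{\theta_t}}{y_{\theta_t}}\in\mathbb K .
\]
The answer $\mathrm{ans}(x,y)$ is the first bit of $\theta_{R+1}$.

\begin{proposition}\label{prop:comm}
Let $x,y$ be independent and uniform. Suppose that the players exchange $B$-bit messages simultaneously for $R$ rounds, where
\begin{equation}\label{eq:budget}
2R(B+db)\le H^{-\kappa}nb/40 .
\end{equation}
Then neither player can guess $\mathrm{ans}(x,y)$ with probability more than $0.6$.
\end{proposition}

\subsubsection{The Embedding}

\begin{proposition}\label{prop:embed}
There are MDPs $\mathcal M_{x,y}$ with common states and rewards, with $\gamma=1-1/H$ and $\cA=\{0,1,\mathrm{reset}\}$, and disjoint sets $\cS_1,\cS_2\subset\cS$, such that:
\begin{enumerate}[(1)]
\item $N\le q^dbH^\kappa$.
\item Reset leads to a uniformly random state. The transitions under actions $0$ and $1$ depend only on $x$ at states of $\cS_1$, only on $y$ at states of $\cS_2$, and on neither elsewhere.
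\item $Q^*(s_0,\mathrm{ans}(x,y))\ge0.9H$, and $Q^*(s_0,a)\le3$ for the other two actions.
\end{enumerate}
\end{proposition}

In this MDP the agent announces the answer and then proves it, by retracing the computation back to $\theta_0$. Each bit that it claims is audited many times.

To save states, audits for $J$ different columns of data pass through the same \textit{station}. One transition row checks all $J$ columns at once. It draws a column at random, and closes the exits of that column if the agent's claim is false for it. A false claim is caught with probability roughly $1/J$, so about $J$ repetitions are needed. This accounts for the relation $H\approx TJ\approx T^2m$.

A shared station does not remember where the agent came from. The agent may therefore leave through the exit of a different audit. We make this useless by sending each audit to a random station from its own set, where any two sets are nearly disjoint. Only a few audits lead to the reward, and the agent is unlikely to come across their stations. A polynomial code gives every audit such a set at constant rate.

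\subsection{Proof Sketch of Theorem \ref{thm:upper}}

Let $\Phi V$ be the optimal value function of the MDP with kernel $P$, discount factor $\beta$ and reward $\cR+(\gamma-\beta)PV$. The map $\Phi$ contracts toward the optimal value function of the empirical MDP, with factor at most $1-m/(2H)$. The inner loop computes $\Phi V_t$, by the following proposition.

\begin{proposition}\label{prop:refine}
Fix $V_t$, $U$ and $u$ such that $C\ge0$ and $U-\Phi V_t\le u$. Let $\iota\ge1$ and $M\ge4000m\iota$. With probability at least $1-5N(1000m+2)e^{-\iota}$ over $\hat P_i$, the updated vector $U'$ and its residual $C'$ satisfy $C'\ge0$ and $0\le U'-\Phi V_t\le0.9u$.
\end{proposition}

It remains to deal with the dependence caused by reuse. With high probability, the computed vector and the exact vector $\Phi V_t$ round to the same point. The outer iterates then coincide with a sequence that does not depend on the buffers.

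\section{Conclusion and Future Work}\label{sec:con}

When the behavior policy changes, polynomially many sweeps are necessary for every learner with table-sized memory. For two sites we determined the exponent. For models (a) and (b) we did not: in (b), the number of passes lies between about $\sqrt{H/m}$ and $H/m$. Theorem \ref{thm:upper} shows that a reduction to two sites cannot close this gap. Our instances also have a number of states that is a high power of $H$, and they use two behavior policies. We make no claim of a separation under one fixed behavior policy.

\appendix

\section{The Lower Bound}\label{ap:lower}

\subsection{Proof of Proposition \ref{prop:comm}}

Put $\rho=H^{-\kappa}$. Let $\mathcal X$ be a set of inputs of one player. Call $x\in\mathcal X$ \textit{$\theta$-spread in $\mathcal X$} if at most a fraction $2^{-0.6db}$ of the elements $x'\in\mathcal X$ satisfy $x'_\theta=x_\theta$. We need a version of the sampling lemma of \cite{nz}.

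\begin{lemma}\label{le:sample}
Suppose that $\mathcal X$ has density at least $2^{-\rho nb/20}$ among all inputs. Let $x\in\mathcal X$ and $\theta\in[n]^d$ be independent and uniform. Then $x$ fails to be $\theta$-spread in $\mathcal X$ with probability $\cO(H^{-2})$.
\end{lemma}

\begin{proof}
Order the $dn$ cells. Let $p_i(x)$ be the conditional probability of the $i$-th cell of $x$ given its earlier cells, and put $\Delta_i=b+\log_2p_i(x)$. Then $\Delta_i\le b$ and $\sum_i\Delta_i\le\rho nb/20$.

A cell takes at most $2^b$ values, so $\PP(\Delta_i<-\lambda)\le2^{-\lambda}$. Take $\lambda=\rho b/(20d)$. Except with probability $dn2^{-\lambda}$, all $\Delta_i\ge-\lambda$. In that case, the number of cells with $\Delta_i>0.1b$ is at most $(\rho nb/20+dn\lambda)/(0.1b)=\rho n$. Call these cells heavy.

The coordinates of $\theta$ are independent. Hence $\theta$ selects at least $d/5$ heavy cells with probability at most $2^d\rho^{d/5}\le2^dH^{-2}$. Otherwise, the set $E$ of selected cells satisfies $\sum_{i\in E}\Delta_i\le0.3db$, that is, $\prod_{i\in E}p_i(x)\le2^{-0.7db}$.

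For fixed $\theta$, let $\mu$ be the law of $x_\theta$. Then
\[
\E\left[\frac{\mu(x_\theta)}{\prod_{i\in E}p_i(x)}\right]=\sum_v\mu(v)\sum_{x\in\mathcal X:\,x_\theta=v}\ \prod_{i\notin E}p_i(x)\le1,
\]
where the inner sum is bounded by summing out the cells from last to first. By Markov's inequality, the ratio exceeds $2^{0.1db}$ with probability at most $2^{-0.1db}$. Outside these three exceptional events, $\mu(x_\theta)\le2^{-0.6db}$.
\end{proof}

By averaging, we may assume that the protocol is deterministic. We strengthen it so that in round $t$ the players also send $x_{\theta_{t-1}}$ and $y_{\theta_{t-1}}$. The transcript $\Pi_t$ of the first $t$ rounds then determines $\theta_t$. Given $\Pi_t$, the inputs are independent and uniform on sets $\mathcal X_t$ and $\mathcal Y_t$. Let $G_t$ be the event that $x$ is $\theta_t$-spread in $\mathcal X_t$ and $y$ is $\theta_t$-spread in $\mathcal Y_t$. The event $G_0$ always holds.

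We claim that for every function $\phi$ with values in $[0,1]$, which may depend on $\Pi_t$,
\begin{equation}\label{eq:extract}
\E[\mathbf 1_{G_t}\phi(x,\theta_{t+1})\mid\Pi_t]\le2^{-\ell}\sum_{\theta}\E[\phi(x,\theta)\mid\Pi_t]+2^{\ell-0.1db}.
\end{equation}
The same bound holds with $y$ in place of $x$. This is the inner product argument of \cite{cg}. Let $\chi$ be a nontrivial additive character of $\mathbb K$, and expand
\[
\phi(x,\theta_{t+1})=2^{-\ell}\sum_{\theta,\alpha\in\mathbb K}\phi(x,\theta)\chi(\alpha\theta)\chi\big(\alpha\ip{x_{\theta_t}}{y_{\theta_t}}\big).
\]
The terms with $\alpha=0$ contribute at most the first term of \eqref{eq:extract}. For each $\theta$ and $\alpha\ne0$, conditional independence gives an expectation of the form $\pm\sum_{v,v'}f(v)f'(v')\chi(\alpha\ip{v}{v'})$. By the definition of $G_t$, the vectors $f,f'$ have entries in $[0,2^{-0.6db}]$ and sums at most one. Their Euclidean norms are thus at most $2^{-0.3db}$. The matrix $(\chi(\alpha\ip v{v'}))_{v,v'}$ has orthogonal rows and operator norm $2^{db/2}$. Each such term is therefore at most $2^{-0.1db}$ in absolute value, which proves \eqref{eq:extract}.

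Now let $t<R$. Given $\Pi_t$, the set $\mathcal X_{t+1}$ is determined by the next message of player 1, and hence by $x$. Let $\phi(x,\theta)$ indicate that $x$ is not $\theta$-spread in $\mathcal X_{t+1}$. By \eqref{eq:budget}, there are at most $2^{\rho nb/40}$ transcripts $\Pi_{t+1}$. The probability of each is at most the density of its set $\mathcal X_{t+1}$. This density is therefore below $2^{-\rho nb/20}$ with probability at most $2^{-\rho nb/40}$. Given $\Pi_{t+1}$, the input $x$ is uniform on $\mathcal X_{t+1}$. Lemma \ref{le:sample} now shows that the right side of \eqref{eq:extract} has expectation $\cO(H^{-2})$.

Applying the same argument to $y$ gives $\PP(G_t\setminus G_{t+1})=\cO(H^{-2})$. Since $R\le2\sqrt H$, we obtain $\PP(G_R)=1-o(1)$.

Finally, use \eqref{eq:extract} with $t=R$, where $\phi$ indicates that the player's guess equals the first bit of $\theta$. The guess is correct with probability at most $1/2+o(1)$. \qed

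\subsection{Construction of the MDP}

\textit{A branching program.} Call the $\ell$ bits of each product $\ip{x_{g,i}}{y_{g,i}}$ the \textit{hidden bits}. There are $dn\ell$ of them. Each is an $\F_2$-bilinear form in the two cells. After a linear map on the side of player 2, it is thus the inner product over $\F_2$ of two $b$-bit strings, one known to each player.

The answer is computed by a layered branching program whose nodes record the current pointer and a partial sum for the next pointer. The program has one source, two sinks labeled $0$ and $1$, length $L=(R+1)d\ell$, and at most $4^\ell$ nodes in each layer. Each node other than a sink reads one hidden bit and has two outgoing edges, labeled by its possible values. An edge is \textit{true} if its label is correct, and \textit{false} otherwise. The true edges from the source form the \textit{true path}, which ends at the sink $\mathrm{ans}(x,y)$.

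\textit{Encoding the hidden bits.} Let $\mathbb G$ be the field with $q$ elements, and let $\Omega=\mathbb G^d$. Fix $\mathbb G_0\subset\mathbb G$ of size $\lfloor q/(2d)\rfloor$. Since $J|\mathbb G_0|^d\ge Jq^d(4d)^{-d}\ge dn\ell$, we can assign the hidden bits to distinct slots $(j,o)\in[J]\times\mathbb G_0^d$. We call $j$ the \textit{column} of the slot.

For each $j$, let $X_j:\Omega\to\mathbb G^b$ be the polynomial map of degree less than $|\mathbb G_0|$ in each variable whose value at $o\in\mathbb G_0^d$ is the string of player 1 for slot $(j,o)$. Unused slots receive the zero string. Define $Y_j$ in the same way for player 2. Fix an $\F_2$-linear map $\omega:\mathbb G\to\F_2$ with $\omega(1)=1$, and set
\[
z_j(p)=\omega\big(\ip{X_j(p)}{Y_j(p)}\big),\qquad p\in\Omega .
\]
Then $z_j(o)$ is the hidden bit in slot $(j,o)$. The polynomial $\ip{X_j}{Y_j}$ has total degree at most $q-2$, and $\sum_{\lambda\in\mathbb G}\lambda^i=0$ for $0\le i\le q-2$. Writing $\lambda_1,\dots,\lambda_{q-1}$ for the nonzero elements of $\mathbb G$, we obtain
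\begin{equation}\label{eq:line}
z_j(o)=\sum_{i=1}^{q-1}z_j(o+\lambda_iv)\qquad\text{for every }v\in\Omega .
\end{equation}
By bilinearity again, $z_j(p)=\ip{\bar x_{j,p}}{\bar y_{j,p}}$ over $\F_2$. Here the two strings have length $b\log_2q$, and they depend only on $x$ and only on $y$, respectively.

\textit{Folding.} Let $h$ be the least power of two with $\log_2h\ge100d/\kappa$. This is a constant. Let $\F$ be the field with $4h$ elements, and let $r=\lceil\log_h(b\log_2q)\rceil$. Since $b\log_2q\le H^{32d}$,
\begin{equation}\label{eq:r}
4^r\le4H^{0.64\kappa}.
\end{equation}
Pad the strings $\bar x_{j,p},\bar y_{j,p}$ with zeros, and view them as vectors in $\F^{h^r}$. For vectors $\bar x,\bar y$ cut into $h$ equal pieces $\bar x^{(i)},\bar y^{(i)}$, and for $\sigma\in\F$, define
\[
\bar x[\sigma]=\sum_{i=0}^{h-1}\sigma^i\bar x^{(i)},\qquad \bar y[\sigma]=\sum_{i=0}^{h-1}\sigma^{h-1-i}\bar y^{(i)} .
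\]
Then $\ip{\bar x[\sigma]}{\bar y[\sigma]}$ is a polynomial in $\sigma$ of degree at most $2h-2$. Its coefficient of $\sigma^{h-1}$ is $\ip{\bar x}{\bar y}$. For a sequence $\boldsymbol\sigma$, let $\bar x[\boldsymbol\sigma]$ and $\bar y[\boldsymbol\sigma]$ denote the successive folds. After $r$ folds they are scalars.

\textit{Audits.} Put $k=\lceil JH^{3\kappa}\rceil$. By \eqref{eq:par},
\begin{equation}\label{eq:time}
Lkq=\cO(T^2mH^{8\kappa}\log H)=o(H).
\end{equation}
Give each edge of the program its own chain of $k$ \textit{audits}, and let $\mathcal W$ be the set of all audits. An audit $w$ carries the slot $(j_w,o_w)$ read at the tail of its edge, and the label $c_w$ of that edge. Let $\mathrm{next}(w)$ be the following audit in the chain. For the last audit, let it be the \textit{tail} of the edge, so that chains run backward through the program. We have $2Lk\le H$ and $|\mathcal W|\le2Lk4^\ell\le H^{26d+1}$.

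\begin{lemma}\label{le:design}
Each audit $w$ can be given a list $D_w$ of $H^4$ directions in $\Omega$ with the following property. Let $\Gamma_w=\{o_w+\lambda_iv: v\in D_w,\ 1\le i<q\}$. For all $w\ne w'$, at most a fraction $H^{-3}$ of the entries $v$ of $D_w$ satisfy $o_w+\lambda_iv\in\Gamma_{w'}$ for some $i$.
\end{lemma}

\begin{proof}
Draw all entries independently and uniformly. Given $D_{w'}$, an entry of $D_w$ has the stated property with probability at most $q\cdot qH^4/q^d\le H^{-5}$. At least $H$ entries have it with probability at most $(H^4)^HH^{-5H}=H^{-H}$. A union bound over the polynomially many pairs completes the proof.
\end{proof}

These lists do not depend on $x$ or $y$.

\textit{States and transitions.} We first allow many choices at a state.
\begin{enumerate}[(1)]
\item \textit{Start.} At $s_0$, choice $a\in\{0,1\}$ leads to the sink labeled $a$.
\item \textit{Nodes.} The source leads to itself. At any other node, the agent chooses an incoming edge and moves to the first audit of that edge.
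\item \textit{Audits.} From $w$, an entry $v$ of $D_w$ is drawn uniformly, and the next state is $(w,v,1,c_w)$.
\item \textit{Line states.} At $(w,v,i,c)$, where $1\le i<q$ and $c\in\F_2$, the agent chooses a bit $c'$. It must choose $c'=c$ if $i=q-1$. With probability $1/(q-i)$, it moves to the folding state $(o_w+\lambda_iv,\emptyset,c')$. Otherwise it moves to $(w,v,i+1,c+c')$.
\item \textit{Folding states.} These are the triples $(p,\boldsymbol\sigma,c)$ with $p\in\Omega$, $c\in\F$, and $\boldsymbol\sigma\in\F^i$ for some $0\le i\le r$. If $i<r$, the agent chooses a polynomial $f$ over $\F$ of degree at most $2h-2$ whose coefficient in degree $h-1$ is $c$. It moves to $(p,(\boldsymbol\sigma,\sigma),f(\sigma))$ for a uniform $\sigma\in\F$. If $i=r$, it chooses $c_1,c_2\in\F$ with $c_1c_2=c$, and moves to the check state $(p,\boldsymbol\sigma,e,c_e)$ for a uniform $e\in\{1,2\}$.
\item \textit{Check states.} From $(p,\boldsymbol\sigma,1,c)$, a column $j\in[J]$ is drawn uniformly. The next state is the exit state $(p,j)$ if $\bar x_{j,p}[\boldsymbol\sigma]\ne c$, and the exit state $(p,0)$ otherwise. The rule for $e=2$ uses $\bar y_{j,p}$. Let $\cS_e$ be the set of check states with index $e$.
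\item \textit{Exit states.} At $(p,j)$, where $0\le j\le J$, the agent chooses an audit $w$ with $p\in\Gamma_w$ and $j_w\ne j$. It moves to $\mathrm{next}(w)$.
\end{enumerate}
A node or exit state with no available choice leads to itself. The reward is $1$ at the source and $0$ elsewhere.

We realize all choices with actions $0$ and $1$, by inserting a balanced binary tree of new states wherever there are more than two. A single choice is assigned to both actions. We then add the reset action at every state.

\textit{Station} $p$ consists of the folding, check and exit states with first coordinate $p$, together with their trees. Its \textit{core} consists of its folding and check states, together with their trees.

\subsection{Proof of Proposition \ref{prop:embed}}

Part (2) holds by construction.

\textit{Size.} A folding state has a constant number of choices. All cores therefore have the same size, which is at least $h^r\ge b$ and at most $\cO((4h)^r)=\cO(4^rb\log H)$. The remaining states number
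\[
\cO\big(|\mathcal W|(qH^4+Jq^d)\big)\le H^{30d}\le bH^{-d}.
\]
Together with \eqref{eq:r}, this proves part (1). It also shows that at most a fraction $H^{-d}$ of all states lie outside the cores.

For part (3), say that the agent \textit{passes} $w$ if, starting from $w$ and without a reset, it chooses $w$ at the first exit state that it reaches. Strategies may depend on the history, which does not change $Q^*$.

\begin{lemma}\label{le:audit}
If $z_{j_w}(o_w)=c_w$, some strategy passes $w$ surely in $\cO(q)$ steps. Otherwise, every strategy passes $w$ with probability at most $1-1/(2^{r+1}qJ)$.
\end{lemma}

\begin{proof}
Write $j=j_w$. Call a line state $(w,v,i,c)$ correct if $c=\sum_{i'\ge i}z_j(o_w+\lambda_{i'}v)$. Call a folding state $(p,\boldsymbol\sigma,c)$ correct if $c=\ip{\bar x_{j,p}[\boldsymbol\sigma]}{\bar y_{j,p}[\boldsymbol\sigma]}$. By \eqref{eq:line}, the first line state is correct exactly when $z_j(o_w)=c_w$.

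In that case, let the agent always choose the true bit, the true polynomial and the true factors for column $j$. It visits only correct states. It reaches an exit state $(p,j')$ with $p\in\Gamma_w$ and $j'\ne j$, where it may choose $w$. This takes $\cO(q+r+\log H)=\cO(q)$ steps.

Now suppose that the first line state is incorrect. We may assume that the agent does not reset, since a reset prevents passing. We claim that from an incorrect line state with index $i$, the first folding state is incorrect with probability at least $1/(q-i)$. This is immediate if the chosen bit differs from $z_j(o_w+\lambda_iv)$, as it must when $i=q-1$. Otherwise the agent reaches an incorrect line state with probability $(q-i-1)/(q-i)$, and the claim follows by backward induction.

At an incorrect folding state with $i<r$, the chosen polynomial differs from the true one. They agree at no more than $2h-2$ of the $4h$ points. The next state is therefore incorrect with probability at least $1/2$. At an incorrect folding state with $i=r$, one of the two factors is wrong, and that factor is checked with probability at least $1/2$. Column $j$ is then drawn with probability $1/J$. If all of this happens, the agent reaches $(p,j)$, where $w$ is unavailable.
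\end{proof}

\textit{The correct action.} The agent can follow the true path backward and pass every audit. By \eqref{eq:time}, it reaches the source at a time $t\le H/10$, and then stays there. Its value is $\gamma^tH\ge(1-t/H)H\ge0.9H$.

\textit{The other actions.} Call an audit \textit{special} if the tail of its edge lies on the true path. There are $2Lk\le H$ special audits. Call station $p$ special if $p\in\Gamma_w$ for some special $w$. At most a fraction $H\cdot qH^4/q^d\le H^{-4}$ of the stations are special.

Fix a strategy whose first action is not $\mathrm{ans}(x,y)$. We define three kinds of \textit{lucky event} that may begin at a given time.
\begin{enumerate}[(i)]
\item A reset lands anywhere other than in the core of a nonspecial station.
\item At an audit $w$, the drawn direction $v$ satisfies $o_w+\lambda_iv\in\Gamma_{w'}$ for some $i$ and some special $w'\ne w$.
\item Starting at the first audit of a false edge, the agent passes all $k$ audits of that edge one after another.
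\end{enumerate}
Each has conditional probability at most $H^{-2}$ given the past. For (i), the bound is $H^{-d}+H^{-4}$. For (ii), it is $H\cdot H^{-3}$ by Lemma \ref{le:design}. For (iii), Lemma \ref{le:audit} and \eqref{eq:r} give the bound $\exp(-k/(2^{r+1}qJ))\le\exp(-H^\kappa/4)$.

We claim that the agent cannot reach the true path without a lucky event. Suppose that it does, and let $u$ be the first node of the true path that it visits. It did not arrive at $u$ by a reset. Nor did it arrive from $s_0$, because its first action was wrong and only a lucky reset returns it to $s_0$. So it arrived by choosing, at an exit state, the last audit $w'$ of an edge with tail $u$. All audits of this edge are special.

The station in which it chose $w'$ is special. The agent therefore entered that station from the line states of some audit $w$, and made no reset after visiting $w$. Since (ii) did not occur, $w=w'$. Thus the agent passed $w'$.

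If $w'$ is not the first audit of its edge, the agent reached $w'$ by choosing the preceding audit at an exit state. The same argument applies to that audit. Continuing backward, we find that the agent started at the head of the edge and passed all $k$ audits one after another. The head was visited before $u$, so it is not on the true path. The edge is therefore false, and (iii) occurred. This contradiction proves the claim.

The source lies on the true path. The agent is thus at the source at time $t$ with probability at most $3t/H^2$. Its value is at most $\sum_{t\ge0}3t\gamma^t/H^2=3\gamma\le3$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the family $\{\mathcal M_{x,y}\}$. Its number of states is polynomial in $H$, by \eqref{eq:par} and Proposition \ref{prop:embed} (1). Let $\pi_1$ always reset on $\cS_2$ and be uniform elsewhere. Let $\pi_2$ always reset on $\cS_1$ and be uniform elsewhere. Both policies reset with probability at least $1/3$ at every state, and $N=3|\cS|$. Since $\cS_1$ and $\cS_2$ are disjoint, part (1) follows.

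By Proposition \ref{prop:embed} (2), player $i$ can simulate $\pi_i$ from any state using only that player's input. A learner of cost at most $T$ therefore yields a protocol as follows.

In model (a), the players take turns simulating the trajectory and the learner. At each change of behavior policy, they hand over the learner's memory and the current state. In model (b) they do the same, but each generates its half of the block once and reuses it. In model (c), player 1 first sends the last state of its half, and the players then act as the two sites. In every case there are at most $R=2T$ rounds, and messages of $B=2mN$ bits suffice.

By Proposition \ref{prop:embed} (1) and the definitions of $n$ and $J$,
\[
2R(B+db)\le12\,Tmq^dbH^\kappa,\qquad H^{-\kappa}nb/40\ge Tmq^dbH^{2\kappa}/80 .
\]
Hence \eqref{eq:budget} holds.

If a policy $\pi$ takes the action $\mathrm{ans}(x,y)$ at $s_0$ with probability at most $1/2$, then Proposition \ref{prop:embed} (3) gives
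\[
V^*(s_0)-V^\pi(s_0)\ge(0.9H-3)/2>H/3 .
\]
So the most likely action of a successful output is the answer. By Proposition \ref{prop:comm}, the learner succeeds with probability at most $0.6$ on average over $(x,y)$, and hence on some member of the family. \qed

\subsection{Proof of Corollary \ref{co:sep}}\label{pf:sep}

We use the main result of \cite{libreak}. For every $\epsilon\in(0,H]$, given $\cO(H^3\epsilon^{-2}\log(NH/(\epsilon\delta)))$ independent next states for each pair, planning in the empirical MDP with slightly perturbed rewards returns an $\epsilon$-optimal policy with probability $1-\delta$. For $\epsilon=H/3$ and $\delta=0.1$, this is $M_0=\tO(H)$ next states for each pair. We may assume that $M_0\ge H\log N$.

Apply Theorem \ref{thm:lower} with $\eta/2$ in place of $\eta$, and take $K=12NM_0$. Fix $(s,a)$, and choose $i$ with $\pi_i(a|s)\ge1/3$. In any two consecutive steps of $\pi_i$, the second step visits $(s,a)$ with conditional probability at least $1/(3N)$. By a Chernoff bound, the first block visits every pair at least $M_0$ times with probability $1-o(1)$. The next states at the first $M_0$ visits to each pair are independent draws from the corresponding rows. One block therefore suffices for the model-based learner.

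A model-free learner needs more than $\lfloor H^{-\eta/2}\sqrt{H/m}\rfloor\ge H^{1/2-\eta}$ blocks, and each block has at least $NH$ samples. \qed

\section{The Reused-Buffer Algorithm}

Throughout this appendix, we use the bounds $1/m\le1-\beta\le2/m$.

\subsection{Proof of Proposition \ref{prop:refine}}

Write $\hat P=\hat P_i$ and $W=U-\Phi V_t$. Then $W(s)=\min_a[C+\beta PW](s,a)$. Since $C\ge0$, both $W$ and $\hat W$ take values in $[0,u]$. Let $\psi(v)=v^2/(2u)$, which is nondecreasing and $1$-Lipschitz on $[0,u]$.

\textit{Concentration.} Fix a row and a vector $f\in[0,u]^{\cS}$ that is independent of the draws for that row. We use Bernstein's inequality and its empirical version \cite[Theorem 1]{ams}. With probability at least $1-5e^{-\iota}$, for both $P'=P$ and $P'=\hat P$,
\[
|\hat Pf-Pf|\le\sqrt{\frac{2\iota\,\mathrm{Var}_{P'}(f)}{M}}+\frac{3u\iota}{M}\le\frac{\mathrm{Var}_{P'}(f)}{2u}+\xi .
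\]
Since $P'\psi(f)=\psi(P'f)+\mathrm{Var}_{P'}(f)/(2u)$, it follows that
\begin{equation}\label{eq:conc}
\psi(\hat Pf)\le P\psi(f)+\xi,\qquad \psi(Pf)\le\hat P\psi(f)+\xi .
\end{equation}

We apply this to $f=W$ in every row. To handle $\hat W$, let $\hat W^{s,v}$ solve the equation defining $\hat W$, with its value at $s$ fixed to $v\in[0,u]$. This vector lies in $[0,u]^{\cS}$ and does not depend on the draws at $s$. It is $1$-Lipschitz in $v$ for the maximum norm, and it equals $\hat W$ when $v=\hat W(s)$. In the rows at $s$, apply \eqref{eq:conc} to $\hat W^{s,v}$ for the $1000m+1$ multiples $v$ of $\xi$ in $[0,u]$. With the probability stated in the proposition, every row then satisfies
\begin{equation}\label{eq:both}
\psi(PW)\le\hat P\psi(W)+\xi,\qquad\psi(\hat P\hat W)\le P\psi(\hat W)+3\xi .
\end{equation}

\textit{Comparison.} If $v,v'\in[0,u]$, $c\ge0$ and $v\le c+\beta v'$, then $\psi(v)\le c+\psi(\beta v')\le c+\beta\psi(v')$. Combining this with \eqref{eq:both} gives, for all $(s,a)$,
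\begin{align}
\psi(W(s))&\le[C+\beta\hat P\psi(W)](s,a)+\xi,\label{eq:one}\\
\psi(\hat W(s))&\le[C+\beta P\psi(\hat W)](s,a)+3\xi.\label{eq:two}
\end{align}
By \eqref{eq:two} and the update rule,
\[
C'\ge C-\psi(\hat W)+\beta P\psi(\hat W)+5(1-\beta)m\xi-2\xi\ge0 .
\]
This also implies $U'\ge\Phi V_t$.

By \eqref{eq:one}, the vector $\psi(W)-m\xi$ lies below its image under the monotone contraction that defines $\hat W$. Hence $\hat W\ge\psi(W)-m\xi$, and
\[
U'-\Phi V_t\le W-\psi(\hat W)+6m\xi\le W-\frac{W^4}{8u^3}+7m\xi\le\frac{7u}{8}+0.007u\le0.9u .
\]
Here we used that $v-v^4/8$ is increasing on $[0,1]$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

In this proof, $V^*$ refers to the empirical MDP. Set
\[
\zeta=\frac{\epsilon}{8H^2},\quad T'=\left\lceil\frac{2H}{m}\ln\frac{4H^2}{\epsilon}\right\rceil,\quad Z=\left\lceil\frac{4|\cS|T'}{\delta}\right\rceil,\quad I=\left\lceil10\ln\frac{HZ}{\zeta}\right\rceil .
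\]
Let $\iota=\ln(10N(1000m+2)IT'/\delta)$ and $M=\lceil4000m\iota\rceil$. The grid of $\mathrm{round}_t$ is $\zeta(\mathbb Z+\nu_t/Z)$, where the shifts $\nu_t$ are independent and uniform on $\{0,\dots,Z-1\}$.

\textit{An ideal sequence.} The map $\Phi$ fixes $V^*$ and preserves $[0,H]^{\cS}$. Its Lipschitz constant in the maximum norm is at most $(\gamma-\beta)/(1-\beta)\le1-m/(2H)$. Define $\bar V_0=0$ and $\bar V_{t+1}=\mathrm{round}_t(\Phi\bar V_t)$. Then
\[
\|\bar V_{T'}-V^*\|_\infty\le\Big(1-\frac m{2H}\Big)^{T'}H+\frac{2H\zeta}{m}\le\frac{\epsilon}{2H}.
\]
A policy that is greedy for $\cR+\gamma PV$ loses at most $2H\|V-V^*\|_\infty$ \cite{singhyee}. It therefore suffices to show that $V_t=\bar V_t$ for all $t$ with probability at least $1-\delta$.

\textit{Reuse of the buffers.} The ideal sequence is independent of the buffers. Consider running the inner loop on $\bar V_t$. The initial vector $U=H\mathbf 1$ satisfies the hypotheses of Proposition \ref{prop:refine} with $u=H$. The input to refinement $i$ is independent of $\hat P_i$. By a union bound over $i$ and $t$, with probability at least $1-\delta/2$ every such run ends with
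\[
0\le U-\Phi\bar V_t\le0.9^IH\le\zeta/Z .
\]
The shift $\nu_t$ is independent of $\bar V_t$. The interval $[\Phi\bar V_t(s),\Phi\bar V_t(s)+\zeta/Z]$ thus contains a grid point with probability at most $2/Z$. With probability at least $1-\delta/2$, none of these intervals contains one. On the intersection of the two events, induction gives $V_t=\bar V_t$ for every $t$.

\textit{Resources.} The algorithm makes $T'I+2=\tO(H/m)$ passes. The buffers hold $IMN=\tO(mN)$ states. Apart from them, it keeps $\cO(N)$ numbers. These need only logarithmically many bits each, since every refinement tolerates an error of $\xi$. The vector $\hat W$ is found to the required accuracy by value iteration on the buffer. This proves part (1).

For part (2), site 2 runs the algorithm with $m'=\lfloor\sqrt{Hm}\rfloor$ in place of $m$. Site 1 first sends its visit counts, together with $IM$ independent draws from each of its nonempty empirical rows. This is $\tO(m'N)$ bits, and it takes $\tO(m'/m)$ rounds. For each entry of a buffer, site 2 picks one of the two sites with probability proportional to its count and uses an unused draw from that site. This produces independent draws from $P$.

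For each later pass, site 2 sends $V_t$ and $U$, and site 1 returns its partial sums for every pair. This takes $\tO(1)$ rounds. The total number of rounds is $\tO(m'/m+H/m')=\tO(\sqrt{H/m})$. \qed

\end{document}
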